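# BELLMAN'S EQUATIONS OF TYPE ONE WITH NON-SUMMABLE RETURNS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper concerns the functional equation of dynamic programming

$$f(p)=\sup_q\,[\,g(p,q)+h(p,q)f(T(p,q))\,].\tag{1}$$

Here $p$ ranges over a set $D\subset\mathbb R^N$ containing the origin $\theta$, the decision $q$ ranges over an arbitrary nonempty set $S$, and $T(p,q)\in D$. Suppose that $|h|\le1$, that $\|T(p,q)\|\le a\|p\|$ with $a<1$, and that $|g(p,q)|\le v(\|p\|)$, where $v$ is nondecreasing and

$$\sum_m v(a^m)<\infty .\tag{2}$$

Bellman [3, Theorem 1] proved that (1) then has exactly one solution which vanishes and is continuous at $\theta$, and that successive approximations converge to it. Our aim is to weaken (2).

The theorem has been extended in many ways. Bhakta and Mitra [7], Bhakta and Choudhury [6], and later authors such as those of [13] allow more general right-hand sides and transformations, while keeping a contraction or a summable majorant. The theory of total rewards assumes that the returns, or their positive parts, are summable under each policy [11; 12]. Bertsekas [4; 5] works with stable or regular policies. The recent theories of Peng, Stachurski and Yang [14] and of Peng, Stachurski and Yeh [15] assume, respectively, globally stable policy operators and long-run discounting.

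In all this work the solution represents a total return. Suppose, however, that $h\equiv1$, that $\|T(p,q)\|\ge b\|p\|$ with $b>0$, and that $g(p,q)\ge1/\log(1/\|p\|)$ near $\theta$. Then every total return is infinite, and no solution has a finite limit at $\theta$.

We show that the equation can remain well posed in this situation. For $h\equiv1$, condition (2) may be replaced by

$$\sum_m v\big(a^{L(m)}\big)<\infty .\tag{3}$$

Here $L(m)\ge m$ measures how long one trajectory can imitate another at the price of about $m$ discrepancies, and $L(m)=m$ is always permitted. Continuity at $\theta$ is replaced by slow oscillation. The solution is unique up to an additive constant, and the usual successive approximations converge once they are normalized at one point. This is Theorem 1. Its last part treats coefficients $|h|\le1$ as summable perturbations, and contains Bellman's theorem as a special case.

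We then determine what is gained in three settings, all with $h\equiv1$ and $b>0$.

First we characterize the transformations for which (2) can be dropped altogether, leaving only $v(0+)=0$. Bellman's allocation equation with two distinct rates is among them. For these transformations the condition at $\theta$ can be dropped as well.

Next we consider arbitrary families of dilations of the half-line, with returns satisfying a scale-invariant Hölder condition. We compute an $L$ for which (3) is necessary and sufficient for solvability with all such returns. For $k$ dilations whose logarithms have badly approximable ratios, and Hölder exponent one, the exact condition is

$$\sum_m v\big(a^{m^k}\big)<\infty .$$

Bellman's condition is the case $k=1$.

Finally, for generic families of positive matrices in dimension $N\ge2$, again under the Hölder condition, we obtain $L(m)=e^{\sqrt m}$. Thus $v(x)=(\log\log 1/x)^{-\gamma}$ suffices when $\gamma>2$.

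Several ingredients are familiar. Steering one trajectory onto or near another, in order to bound differences of values, is standard in ergodic control; see Arisawa [1] and, for positive linear systems, [10]. Schochetman and Smith [16] use reachability to obtain average optimality in nonstationary problems with divergent costs. Normalization at one point is White's relative value iteration [17]. Diophantine conditions are known to govern the remainder in the linear renewal theorem [9]. To our knowledge, the criterion (3), the two converse results and the estimate for matrices are new.

**2. Shells, paths and pursuit functions.** Fix any norm on $\mathbb R^N$. We assume throughout that $D\ne\{\theta\}$ and that

$$b\|p\|\le\|T(p,q)\|\le a\|p\|,\qquad 0\le b\le a,\quad 0<a<1 .\tag{1}$$

The case $b=0$ is Bellman's hypothesis. Let $X=D$ if $b=0$, and $X=D\setminus\{\theta\}$ if $b>0$. For $0<c\le R$ put

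$$A(c,R)=\{p\in X: bc\le\|p\|\le R\},\qquad A(c)=A(c,c).$$

We call $A(c)$ a *shell*. Write $\operatorname{osc}=\sup-\inf$. A real function $f$ on $X$ is *slowly oscillating* if $\operatorname{osc}_{A(c)}f\to0$ as $c\to0$. For $b=0$ this means continuity at $\theta$. For $b>0$ it holds for every function with a finite limit at $\theta$, and also for functions such as $\log\log(1/\|p\|)$.

A *path* $\pi$ is a sequence of steps $(p_i,q_i)$ with $p_{i+1}=T(p_i,q_i)$. If it is finite, $|\pi|$ denotes its number of steps and $g(\pi)=\sum g(p_i,q_i)$ its return. Two consequences of (1) will be used repeatedly.

(a) If a path starts at a point of norm at least $bc$, its first point of norm at most $c$ lies in $A(c)$.

(b) If $b>0$, a path from a point of norm at most $c$ to a point of norm at least $b^jc$ has at most $\kappa j$ steps, where $\kappa=\log b/\log a$.

From now on $v$ is a finite nondecreasing function on $[0,\infty)$ with $v(0)=v(0+)=0$. Put

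$$d(p,p')=\frac{\|p-p'\|}{\max(\|p\|,\|p'\|)},\qquad d(p,p)=0,$$

and agree that $0^0=0$. For $0\le s\le1$, let $\mathcal G(v,s)$ be the class of functions $g$ on $X\times S$ such that

$$|g(p,q)|\le v(\|p\|),\qquad |g(p,q)-g(p',q)|\le2v\big(\max(\|p\|,\|p'\|)\big)\,d(p,p')^s.\tag{2}$$

For $s=0$ the second inequality follows from the first, so that no regularity is imposed.

Given two finite paths, pair some steps of the first with distinct steps of the second, paired steps having the same decision. Charge $d(p,p')^s$ for a pair $(p,q),(p',q)$, and charge $1$ for each unpaired step of either path. Let $\operatorname{dist}_s(\pi,\pi')$ be the least total charge. If both paths start in the ball of radius $c$ and $g\in\mathcal G(v,s)$, then

$$|g(\pi)-g(\pi')|\le2v(c)\operatorname{dist}_s(\pi,\pi'),\qquad \big||\pi|-|\pi'|\big|\le\operatorname{dist}_s(\pi,\pi').\tag{3}$$

DEFINITION. A nondecreasing sequence $L(m)\in[m,\infty]$, $m=1,2,\dots$, is a *pursuit function of order $s$* if there are $K,c_0>0$ with the following property. Let $c\le c_0$ and $p,p'\in A(c)$, and let $\pi$ be a path from $p$ of finite length $n$, where $1\le n\le L(m)$. Then there is a path $\pi'$ from $p'$ such that

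$$\operatorname{dist}_s(\pi,\pi')\le Km,$$

and the two endpoints lie in a common shell $A(c')$ with $c'\le a^nc$.

This notion does not involve $g$. The sequence $L(m)=m$ is always a pursuit function. If $b=0$, take any $\pi'$ of length $n$, and $c'=a^nc$. If $b>0$, let $c'$ be the norm of the endpoint of $\pi$, and stop any infinite path from $p'$ at its first point of norm at most $c'$. By (a) this point lies in $A(c')$, and by (b) at most $\kappa(n+1)+1$ steps are used. We call this the *trivial pursuit*; its charge is $O(n)$.

**3. Two inequalities.** Let $g\in\mathcal G(v,s)$, and define

$$Bf(p)=\sup_q\,[\,g(p,q)+f(T(p,q))\,].$$

Our first inequality is an iterated form of [3, Lemma 1].

LEMMA 1. *Let $0<c\le R$, and let $k\ge0$ be an integer with $a^kR\le c$. Suppose that $f,F$ are real functions on $X$ with $|Bf-f|\le\eta$ and $|BF-F|\le\eta$ for $c<\|p\|\le R$. Then*

$$\operatorname{osc}_{A(c,R)}(f-F)\le\operatorname{osc}_{A(c)}(f-F)+4k\eta .\tag{1}$$

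**Proof.** For $c<\|p\|\le R$ we have $T(p,q)\in A(c,R)$ and

$$(f-F)(p)\le2\eta+\sup_q(f-F)(T(p,q)).$$

Induction on $j$ gives $f-F\le\sup_{A(c)}(f-F)+2j\eta$ at the points of $A(c,R)$ of norm at most $a^{-j}c$. Take $j=k$, interchange $f$ and $F$, and add. ∎

The second inequality concerns the successive approximations

$$u_n(p)=B^n0(p)=\sup\{g(\pi):\pi\text{ starts at }p,\ |\pi|=n\}.$$

They may diverge, but they plainly satisfy

$$|u_{n+1}(p)-u_n(p)|\le v(a^n\|p\|).\tag{2}$$

We agree that $a^\infty=0$.

LEMMA 2. *Let $L$ be a pursuit function of order $s$. Put $l_j=\lfloor L(2^j)\rfloor$ and*

$$E(c)=K\Big[v(c)+\sum_{j\ge1}2^j\,v\big(a^{l_{j-1}}c\big)\Big].$$

*Then $\operatorname{osc}_{A(c)}u_n\le3E(c)$ for all $n$ and all $c\le c_0$.*

**Proof.** Let $p,p'\in A(c)$, and let $\pi$ be a path of length $n\ge1$ from $p$. Cut it into consecutive nonempty blocks $\pi_0,\dots,\pi_J$, with $|\pi_j|=l_j$ for $j<J$ and $|\pi_J|\le l_J$. Let $n_j$ be the number of steps preceding $\pi_j$. Thus $n_0=0$, and $n_j\ge l_{j-1}$ for $j\ge1$.

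Apply the definition to the blocks in turn, with $m=2^j$ for $\pi_j$. We obtain a path $\pi'$ from $p'$, made of blocks $\pi_j'$ with $\operatorname{dist}_s(\pi_j,\pi_j')\le K2^j$. The blocks $\pi_j$ and $\pi_j'$ start in a common shell of radius at most $a^{n_j}c$, and $\pi'$ ends at a point of norm at most $a^nc$. By (2.3),

$$|g(\pi)-g(\pi')|\le2K\sum_{j\le J}2^jv(a^{n_j}c)\le2E(c),\qquad\big||\pi'|-n\big|\le K\sum_{j\le J}2^j .$$

Bring $\pi'$ to length $n$ by deleting or adding steps at its end. Each such step starts at a point of norm at most $a^nc$. Since $n\ge n_j$ for all $j\le J$, the return changes by at most

$$K\sum_{j\le J}2^jv(a^nc)\le E(c).$$

Hence $g(\pi)\le u_n(p')+3E(c)$. Take the supremum over $\pi$. ∎

**4. Existence and uniqueness.** We can now prove the main result.

THEOREM 1. *Assume* (2.1). *Let $g\in\mathcal G(v,s)$, let $L$ be a pursuit function of order $s$, and suppose that*

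$$\sum_{m\ge1}v\big(a^{L(m)}\big)<\infty .\tag{1}$$

(i) *The equation*

$$\varphi(p)=\sup_q\,[\,g(p,q)+\varphi(T(p,q))\,],\qquad p\in X,\tag{2}$$

*has a slowly oscillating solution $\varphi$, and any two such solutions differ by a constant.*

(ii) *Let $f_0$ be bounded on bounded subsets of $D$ and continuous at $\theta$. Let $f_{n+1}=Bf_n$, and fix $p_*\in X$. Then $f_n-f_n(p_*)\to\varphi-\varphi(p_*)$ uniformly on every $A(c,R)$.*

(iii) *If $g$ and $T$ are uniformly continuous in $p$ on bounded sets, uniformly in $q$, then $\varphi$ is continuous on $X$.*

(iv) *Let $|h|\le1$, and let $G$ be a function on $X\times S$ such that*

$$|G(p,q)-g(p,q)+(h(p,q)-1)\varphi(T(p,q))|\le w(\|p\|),\tag{3}$$

*where $w$ is finite and nondecreasing and $\sum w(a^n)<\infty$. Then*

$$f(p)=\sup_q\,[\,G(p,q)+h(p,q)f(T(p,q))\,],\qquad p\in X,\tag{4}$$

*has exactly one solution for which $\sup_{\|p\|\le c}|f-\varphi|$ is finite for all $c$ and tends to $0$ with $c$. The successive approximations for* (4), *started from any function with this property, converge to $f$ uniformly on bounded sets. If $g,T,G,h$ satisfy the continuity hypothesis of* (iii), *then $f$ is continuous.*

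Taking $b=0$ and $g=v=\varphi=0$ in (iv) gives Bellman's theorem, with arbitrary $|h|\le1$.

**Proof.** By (1) and Cauchy condensation, $\sum_j2^jv(a^{L(2^j)})<\infty$. For $c\le a$ we have $v(a^{l_j}c)\le v(a^{L(2^j)})$. Dominated convergence therefore gives $E(c)\to0$ as $c\to0$.

Apply Lemma 1 to $u_n$ and $u_{n'}$. By (3.2) we may take $\eta=v(a^{\min(n,n')}R)$. With Lemma 2 this gives, for $c\le c_0$,

$$\limsup_{n,n'\to\infty}\ \operatorname{osc}_{A(c,R)}(u_n-u_{n'})\le6E(c).$$

The left side does not decrease when $c$ decreases, so it is zero. Hence $u_n-u_n(p_*)$ converges uniformly on every $A(c,R)$. Its limit $\varphi$ is bounded on these sets and satisfies

$$\operatorname{osc}_{A(c)}\varphi\le3E(c),\qquad c\le c_0.\tag{5}$$

For fixed $p$, all the points $T(p,q)$ lie in one set $A(c,R)$. We may therefore pass to the limit in

$$B\big(u_n-u_n(p_*)\big)-\big(u_n-u_n(p_*)\big)=u_{n+1}-u_n,$$

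and we obtain $B\varphi=\varphi$. If $\psi$ is another slowly oscillating solution, Lemma 1 with $\eta=0$ and $c\to0$ shows that $\varphi-\psi$ is constant. This proves (i).

Part (ii) follows because, on the ball of radius $R$,

$$|B^nf_0-u_n-f_0(\theta)|\le\sup_{\|p\|\le a^nR}|f_0(p)-f_0(\theta)|\to0 .$$

Under the hypothesis of (iii), induction shows that each $u_n$ is uniformly continuous on bounded sets. So $\varphi$ is uniformly continuous on each $A(c,R)$.

For (iv) we use Bellman's argument, starting from $\varphi$ instead of $0$. Let $\tilde B$ be the operator on the right of (4). By (2) and (3), $|\tilde B\varphi-\varphi|\le w(\|p\|)$. Also

$$\sup_{\|p\|\le R}|\tilde BF_1-\tilde BF_2|\le\sup_{\|p\|\le aR}|F_1-F_2|.\tag{6}$$

Thus $|\tilde B^{n+1}\varphi-\tilde B^n\varphi|\le w(a^n\|p\|)$. The iterates converge uniformly on bounded sets to a solution $f$, and $|f-\varphi|\le\sum_nw(a^n\|p\|)$, which tends to $0$ at $\theta$. Iterating (6) gives convergence from every admissible initial function, and hence uniqueness. Under the continuity hypothesis each $\tilde B^n\varphi$ is bounded and uniformly continuous on every $A(c,R)$, and so is $f$. ∎

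**5. The associated decision process.** Let $b>0$. We explain what $\varphi$ represents when total returns diverge.

For any real solution $\varphi$ of (4.2), call $\varphi(p)-g(p,q)-\varphi(T(p,q))$ the *defect* of the step $(p,q)$. It is nonnegative, and at each $p$ it can be made arbitrarily small. For a path from $p_0$ to $p_n$,

$$g(\pi)=\varphi(p_0)-\varphi(p_n)-(\text{sum of the defects}).\tag{1}$$

Let $V_c(p)$ be the supremum of the returns collected before entering the ball of radius $c$. It vanishes on $A(c)$ and satisfies $BV_c=V_c$ outside that ball. By Lemma 1,

$$\operatorname{osc}_{A(c,R)}(V_c-\varphi)\le\operatorname{osc}_{A(c)}\varphi .\tag{2}$$

Now let $\varphi$ be the solution of Theorem 1. Then $\varphi(p)-\varphi(p')=\lim_{c\to0}[V_c(p)-V_c(p')]$. Moreover, by (1) and (4.5), a policy attaining the supremum in (4.2) earns within $3E(c)$ of $V_c$, simultaneously for all small $c$ and all initial states.

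Fix one infinite path with summable defects. It meets each small shell $A(c)$ within $O(\log1/c)$ steps. Together with (1), this has two consequences.

First, (4.2) has a solution with a finite limit at $\theta$ if and only if the series of returns along this one path converges, possibly only conditionally.

Secondly, $\varphi(p)=O(\log1/\|p\|)$ near $\theta$. So (4.3) holds whenever $G-g$ satisfies Bellman's condition (1.2) and $1-h(p,q)=O((\log1/\|p\|)^{-3})$ uniformly in $q$.

**6. Equations which need no summability condition.** Call $g$ *vanishing* if it is bounded on bounded sets and tends to $0$ at $\theta$, in both cases uniformly in $q$. Equivalently, $g\in\mathcal G(v,0)$ for some $v$.

THEOREM 2. *Assume* (2.1) *with $b>0$. The following statements are equivalent.*

(A) *There are $m\ge1$ and $c_0>0$ such that, whenever $c\le c_0$ and $p,p'\in A(c)$, every point reached from $p$ in $m$ steps can also be reached from $p'$, in some number of steps.*

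(B) *$L\equiv\infty$ is a pursuit function of order $0$.*

(C) *Equation* (4.2) *has a slowly oscillating solution for every vanishing $g$.*

*When they hold and $g$ is vanishing, the solution is unique up to a constant among all real functions on $X$.*

**Proof.** Assume (A). A path of at least $m$ steps from $p$ is pursued by going from $p'$ to its point $p_m$ and then repeating its decisions. By (b) of §2, the charge is at most $m+\kappa(m+1)$. For shorter paths we use the trivial pursuit. This proves (B), and Theorem 1 gives (C).

Still assuming (A), let $f$ be any real solution. Then $f(p)$ is the supremum of $g(\pi)+f(p_m)$ over paths of $m$ steps from $p$. Also $f(p')\ge g(\pi')+f(p_m)$ for any path $\pi'$ from $p'$ to $p_m$. Hence

$$\operatorname{osc}_{A(c)}f\le(m+\kappa(m+1))\,v(c).$$

So every solution is slowly oscillating, which proves the last assertion.

Suppose finally that (A) fails. For $j=1,2,\dots$ we can then choose $c_j$, points $y_j,y_j'\in A(c_j)$, and a path $\pi_j$ of $j$ steps from $y_j$ whose endpoint $x_j$ cannot be reached from $y_j'$. We may also require $c_{j+1}<\|x_j\|$.

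Put $g(p,q)=1/j$ if a step of $\pi_j$ starts at $p$, and $g=0$ elsewhere. The points in question have norms in the disjoint intervals $(\|x_j\|,c_j]$, so $g$ is well defined and vanishing.

Any solution satisfies $f(y_j)\ge1+f(x_j)$. No point of $\pi_j$ can be reached from $y_j'$. A path from $y_j'$ therefore earns nothing before it enters $A(\|x_j\|)$, and so $f(y_j')\le\sup_{A(\|x_j\|)}f$. It follows that

$$\operatorname{osc}_{A(c_j)}f+\operatorname{osc}_{A(\|x_j\|)}f\ge1$$

for all $j$. Thus (C) fails. ∎

As an example, take the allocation equation of [3, §4],

$$f(x)=\sup_{0\le y\le x}\,[\,g_1(y)+g_2(x-y)+f(ay+b(x-y))\,],\qquad x>0,\tag{1}$$

with $0<b<a<1$. The points reached from $x$ in $n$ steps fill the interval $[b^nx,a^nx]$. Consecutive intervals overlap from some $n_0$ on, so all of $(0,a^{n_0}x]$ can be reached. Hence (A) holds as soon as $a^m\le a^{n_0}b$.

Consequently, if $g_1$ and $g_2$ are locally bounded, and vanish and are continuous at $0$, then (1) has exactly one real solution up to a constant. No rate of decay and no boundary condition are required.

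**7. A test for pursuit functions.** When trajectories cannot meet exactly, it may be enough that they come close. Let $\Delta(x,x')$ be the supremum of $d(y,y')$ over the pairs $y,y'$ obtained from $x,x'$ by applying the same finite sequence of decisions, the empty sequence included.

LEMMA 3. *Let $b>0$, and let $L(m)\ge m$ be nondecreasing. Suppose that there are a positive integer $C$ and constants $C'$ and $\delta_0<1$ such that the following holds for all large $m$. Whenever $n\le L(m)$ is a positive integer, $p,p'$ lie in a common shell, and $x$ is reached from $p$ in $Cm$ steps, some $x'$ reachable from $p'$ satisfies*

$$\Delta(x,x')\le\delta_0,\qquad n\,\Delta(x,x')^s\le C'm .$$

*Then $L$ is a pursuit function of order $s$.*

**Proof.** Since $L$ is nondecreasing, finitely many values of $m$ can be absorbed by increasing $K$. Let $p,p'\in A(c)$, and let $\pi$ be a path from $p$ of length $n\le L(m)$. If $n\le Cm$, use the trivial pursuit.

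Otherwise let $x$ be the point of $\pi$ after $Cm$ steps, and let $c'$ be the norm of the endpoint of $\pi$. Go from $p'$ to $x'$. This takes $O(m)$ steps, because $\|x'\|\ge(1-\delta_0)b^{Cm+1}c$. Then repeat the remaining decisions of $\pi$. The charge so far is $O(m)$, and the final norm lies between $(1-\delta_0)c'$ and $c'/(1-\delta_0)$.

Shorten or prolong this path so that it stops at its first point of norm at most $c'$. At most $k_0$ steps are deleted or added, where $a^{k_0}<1-\delta_0$, and each raises the charge by at most $1$. Both endpoints now lie in $A(c')$, and $c'\le a^nc$. ∎

**8. Dilations of the half-line. The exact condition.** Let $D=[0,\infty)$ and $T(x,q)=a_qx$, where $0<b\le a_q\le a<1$. The set of ratios is otherwise arbitrary. Put

$$\alpha_q=\log(1/a_q),\qquad\alpha=\log(1/a),\qquad\beta=\log(1/b).$$

Let $\Gamma$ be the set of finite sums of the $\alpha_q$, with repetitions allowed and $0$ included. For real $m\ge1$ define

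$$\rho(m)=\min\Big(1,\ \sup_{t\ge m}\operatorname{dist}(t,\Gamma)\Big),\qquad L(m)=m\,\rho(m)^{-s},\tag{1}$$

with $L(m)=\infty$ if $\rho(m)=0$. Observe that $L(\lambda m)\ge\lambda L(m)$ for $\lambda\ge1$.

THEOREM 3. *Let $0<s\le1$. The sequence $L$ in* (1) *is a pursuit function of order $s$. The equation*

$$f(x)=\sup_q\,[\,g(x,q)+f(a_qx)\,],\qquad x>0,\tag{2}$$

*has a slowly oscillating solution for every $g\in\mathcal G(v,s)$ if and only if $\sum_m v(a^{L(m)})<\infty$.*

**Proof.** We use the coordinate $t=\log(1/x)$. Decisions become translations by $\alpha_q$, and shells become intervals of length $\beta$. For points with coordinates $t,t'$ we have $d=\Delta=1-e^{-|t-t'|}$.

*Sufficiency.* Take an integer $C\ge(1+\beta)/\alpha$. After $Cm$ steps from $p$, the coordinate exceeds that of $p'$ by at least $m$. For any $\eta>0$, it can therefore be approached from $p'$ to within $(1+\beta)\rho(m)+\eta$. Here we have used the fact that $\operatorname{dist}(t,\Gamma)\le\beta$ for $t\ge0$.

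Given $n\le L(m)$, choose $\eta\le1$ with $n\eta^s\le1$. Then $\Delta\le1-e^{-2-\beta}$ and $n\Delta^s\le(2+\beta)m$. Lemma 3 and Theorem 1 apply.

*Necessity.* Suppose that the series diverges. In particular, $\rho$ is everywhere positive. We construct a return which penalizes every departure from one arithmetic progression.

Put $\varepsilon(t)=v(e^{-t})$ and $\omega(r)=\min(1,r)^s$. Fix a decision $\bar q$, and let $\tau=\alpha_{\bar q}$. In the coordinate $t$, define

$$\begin{aligned}g(t,\bar q)&=-\varepsilon((j+1)\tau)\,\omega(\operatorname{dist}(t,\tau\mathbb Z)),&&j\tau\le t\le(j+1)\tau,\ j\in\mathbb Z,\\ g(t,q)&=-\int_t^{t+1}\varepsilon(r)\,dr,&&q\ne\bar q.\end{aligned}\tag{3}$$

Then $|g(t,q)|\le\varepsilon(t)$, and for $t<t'$,

$$|g(t,q)-g(t',q)|\le\varepsilon(t)\,\omega(t'-t).$$

For $q\ne\bar q$, the difference is at most $\varepsilon(t)\min(1,t'-t)$. For $q=\bar q$, the bound follows from subadditivity of $\omega$ when $t,t'$ lie in the same interval. Otherwise a point of $\tau\mathbb Z$ separates them, and both values lie in $[-\varepsilon(t)\omega(t'-t),0]$. Since $\min(1,r)\le2(1-e^{-r})$, we conclude that $g\in\mathcal G(v,s)$.

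Suppose that $F(t)$ is a slowly oscillating solution. It is bounded on some distant shell, and hence, by the equation, on $[0,\tau]$. Since $g(j\tau,\bar q)=0$, we have $F(j\tau)\le F(0)$ for $j\ge0$. Slow oscillation then gives $\limsup_{t\to\infty}F(t)\le F(0)$.

For each $y\in[0,\tau)$ choose an infinite path $(t_i,q_i)$ from $y$ whose defects sum to at most $1$. By (5.1),

$$\sum_i|g(t_i,q_i)|\le1+F(0)-F(y)\le M,$$

where $M$ does not depend on $y$. Set $z_i=1$ if $q_i\ne\bar q$, and $z_i=\omega(\operatorname{dist}(t_i,\tau\mathbb Z))$ otherwise. Since $t_i\le(i+1)\beta$, we obtain

$$\sum_{i\ge0}e_iz_i\le M,\qquad e_i=\varepsilon((i+2)\beta+1).\tag{4}$$

We next show that, for at least half of the initial points $y$, a small number of decisions other than $\bar q$ cannot bring the path close to $\tau\mathbb Z$. Let $\Gamma_m$ be the set of sums of at most $m$ of the $\alpha_q$. Fix an integer $C_1\ge2\beta+1$, and put

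$$\delta_m=\rho(C_1m)/4,\qquad U_m=\{t:\operatorname{dist}(t,\Gamma_m+\tau\mathbb Z)<\delta_m\}.$$

The set $U_m$ is open and $\tau$-periodic. If it occupied more than half of a period, it would meet $t-U_m$ for every $t$. Every $t\ge C_1m$ would then be within $2\delta_m$ of a number $\sigma+j\tau$ with $\sigma\in\Gamma_{2m}$. Here

$$j\tau>C_1m-2m\beta-\tfrac12>0,$$

so that $\sigma+j\tau\in\Gamma$. This would give $\rho(C_1m)\le\rho(C_1m)/2$, which is false. Therefore

$$Y_m=\{y\in[0,\tau):-y\notin U_m\}$$

has measure at least $\tau/2$.

Let $N_m=\lceil m\delta_m^{-s}\rceil$. We claim that

$$\sum_{i<N_m}z_i\ge m\qquad\text{for }y\in Y_m.\tag{5}$$

This is clear if at least $m$ of the first $N_m$ decisions differ from $\bar q$. Otherwise $t_i\in y+\Gamma_m+\tau\mathbb Z$ for all $i<N_m$. Then $z_i\ge\delta_m^s$ for all these $i$, and (5) follows again.

Lay intervals of lengths $z_0,z_1,\dots$ end to end, starting at $0$, and consider the step function equal to $e_i$ on the $i$th interval. Its integral is at most $M$, by (4). Since $e_i$ is nonincreasing, (5) shows that this function is at least $e_{N_m}$ on $[m-1,m)$ whenever $y\in Y_m$. Hence

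$$\sum_me_{N_m}\mathbf 1_{Y_m}(y)\le M .$$

Integration over $y$ gives $\sum_me_{N_m}\le2M$.

Finally, $N_m\le5L(C_1m)$. If $C_2$ is a large enough multiple of $C_1$, then

$$(N_m+2)\beta+1\le(7\beta+1)L(C_1m)\le\alpha L(C_2m).$$

Thus $\sum_mv(a^{L(C_2m)})<\infty$. Since $v(a^{L(m)})$ is nonincreasing in $m$, the full series converges. This is a contradiction. ∎

The hypothesis $s>0$ matters. If $S$ is countable and $s=0$, Bellman's condition (1.2) is necessary. To see this, let $g(t,q)=\varepsilon(t)$ on the group generated by the $\alpha_q$, and $g=0$ off it. If (1.2) fails, then $V_c\to\infty$ on the group while $V_c=0$ off it. By (5.2), there is no slowly oscillating solution.

**9. Finitely many dilations.** Let $S=\{1,\dots,k\}$ with $k\ge2$, and put $\zeta_i=\alpha_i/\alpha_1$. Consider the Diophantine condition

$$\max_{2\le i\le k}\operatorname{dist}(\xi\zeta_i,\mathbb Z)\ge c_1\xi^{-1/\nu},\qquad\xi=1,2,\dots,\tag{1}$$

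where $c_1,\nu>0$. The vector $(\zeta_2,\dots,\zeta_k)$ is *badly approximable* if (1) holds with $\nu=k-1$. By the Borel–Cantelli lemma, almost every vector satisfies (1) for each $\nu<k-1$, with a suitable $c_1$.

COROLLARY. *Let $0<s\le1$ and $r=1+s(k-1)$. Say that $v$ is admissible if* (8.2) *has a slowly oscillating solution for every $g\in\mathcal G(v,s)$.*

(i) *The condition $\sum_mv(a^{m^r})<\infty$ is necessary for admissibility. It is also sufficient if $(\zeta_2,\dots,\zeta_k)$ is badly approximable.*

(ii) *For almost every $(a_1,\dots,a_k)\in(0,1)^k$, a function $v$ equal to $(\log1/x)^{-\gamma}$ near $0$ is admissible if and only if $\gamma>1/r$.*

Bellman's condition requires $\gamma>1$. For $s=1$, the threshold in (ii) is $1/k$.

**Proof.** The set $\Gamma$ has $O(m^k)$ points in $[0,2m]$. So it has a gap in $[m,2m]$ of length at least a constant times $m^{1-k}$, and $L(m)=O(m^r)$.

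For the opposite bound we use the transference theorem of Banaszczyk [2]: the Euclidean covering radius of a lattice in $\mathbb R^k$, multiplied by the length of a shortest nonzero vector of the dual lattice, is at most $k/2$.

Assume (1), and put $H=(c_1m)^\nu$. Consider the lattice of vectors

$$\Big(H\big(n_1+\textstyle\sum_{i\ge2}n_i\zeta_i\big),\ n_2/m,\ \dots,\ n_k/m\Big),\qquad n_i\in\mathbb Z .$$

Its dual consists of the vectors

$$\big(\xi/H,\ m(j_2-\xi\zeta_2),\ \dots,\ m(j_k-\xi\zeta_k)\big),\qquad\xi,j_i\in\mathbb Z .$$

Every nonzero dual vector has length at least $1$. This is clear if $\xi=0$ or $|\xi|\ge H$, and follows from (1) otherwise.

Approximating the point $(Ht,k/2,\dots,k/2)$, we find integers with

$$\Big|n_1+\sum_{i\ge2}n_i\zeta_i-t\Big|\le\frac k{2H},\qquad0\le n_i\le km\quad(i\ge2).$$

If $t$ exceeds a fixed multiple of $m$, then $n_1\ge0$ as well, so that $\sum n_i\alpha_i\in\Gamma$. Hence $\rho(m)=O(m^{-\nu})$, and $L(m)$ is at least a constant times $m^{1+s\nu}$.

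By monotonicity, the convergence of $\sum_m v(a^{\lambda m^r})$ does not depend on $\lambda>0$. Both assertions now follow from Theorem 3, on taking $\nu=k-1$ for (i) and $\nu$ close to $k-1$ for (ii). ∎

**10. Positive matrices.** In higher dimensions two decisions can give a much larger gain, because their order matters. Let $D$ be the nonnegative orthant of $\mathbb R^N$, $N\ge2$, with $\|p\|=\sum|p_i|$. Let $T(p,q)=M_qp$, where all entries of all the matrices $M_q$ are at least $\eta>0$, and all column sums are at most $a<1$. Then (2.1) holds with $b=N\eta$.

Let $P$ and $Q$ be two of the matrices. Let $\lambda<1$ be the Perron eigenvalue of $P$. Let $u$ and $u^*$ be its positive right and left eigenvectors, normalized by $\|u\|=1$ and $u^*u=1$. We impose the condition

$$\det P\ne0,\qquad u^*Q^2u\ne(u^*Qu)^2 .\tag{1}$$

For fixed $P$, the second requirement excludes the zeros of a nonzero polynomial in $Q$. So (1) holds for an open set of pairs of full measure.

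THEOREM 4. *In this setting, assume* (1), *and let $0<s\le1$. Then $L(m)=e^{\sqrt m}$ is a pursuit function of order $s$. In particular, Theorem 1 applies to every $g\in\mathcal G(v,s)$ if $v(x)=O((\log\log1/x)^{-\gamma})$ as $x\to0$ for some $\gamma>2$.*

**Proof.** For nonnegative matrices or vectors, write $Y\approx_\delta Z$ if $e^{-\delta}Z\le Y\le e^\delta Z$ entrywise. This relation is preserved under multiplication by nonnegative matrices, and the errors add in products.

Put $\Pi=uu^*$. By the Perron–Frobenius theorem, $P^n\approx_{O(\mu^n)}\lambda^n\Pi$ for $n\ge1$, with some $\mu<1$. A *word* is a product of factors $P$ and $Q$, possibly empty. We first prove the following statement.

(∗) *There is $C_1$ such that, for every integer $J\ge1$ and every real $t\ge C_1J^2$, some word $W$ satisfies $W\approx_{e^{-J}}e^{-t}\Pi$.*

For a word $Z$ put $\chi(Z)=-\log(u^*Zu)$. Since $\Pi Z\Pi=e^{-\chi(Z)}\Pi$, we have

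$$P^nZ_1P^nZ_2\cdots Z_lP^n\ \approx_{O((l+1)\mu^n)}\ \lambda^{n(l+1)}\exp\Big(-\sum_i\chi(Z_i)\Big)\Pi .\tag{2}$$

Next,

$$\chi(QP^iQ)-\chi(P^i)-2\chi(Q)=-\log(1+y_i),\qquad y_i=\frac{u^*Q(P/\lambda)^i(I-\Pi)Qu}{(u^*Qu)^2}.\tag{3}$$

Here $y_0\ne0$ by (1), $y_i=O(\mu^i)$, and $1+y_i>0$. So $|\log(1+y_i)|$ lies between two fixed positive multiples of $|y_i|$.

Since $P$ is nonsingular, the Cayley–Hamilton theorem expresses $y_i$ as a fixed linear combination of $y_{i+1},\dots,y_{i+N}$. One of these therefore has modulus at least a fixed positive multiple of $|y_i|$. We can thus choose indices $0=i_0<i_1<\cdots$ with $i_{j+1}\le i_j+N$, and an integer $H$, such that the numbers $d_j=|\log(1+y_{i_j})|$ satisfy

$$Hd_0\ge\log(1/\lambda),\qquad Hd_{j+1}\ge d_j>0,\qquad d_j=O(\mu^j).$$

Take $r=O(J)$ with $d_r\le e^{-J}/2$. By greedy expansion, every number in $[0,\log(1/\lambda)]$ is within $d_r$ of a sum $\sum_{j\le r}h_jd_j$ with integers $0\le h_j\le H$.

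Now form a list of words with $H$ places for each $j\le r$. Fill each place either with the single word $QP^{i_j}Q$, or with the three words $Q,\ P^{i_j},\ Q$. By (3), the two fillings differ by $d_j$ in their total value of $\chi$. The total over the list can therefore be any of the numbers $t_0+\sum h_jd_j$, where $t_0$ is the least possible total. Choose the fillings so that the total is congruent to $t$ modulo $\log(1/\lambda)$, up to an error of $e^{-J}/2$.

The list contains $O(J)$ words, each with $|\chi|=O(J)$. Choose $n=O(J)$ so that the error in (2) is at most $e^{-J}/2$. The product in (2) is then $\approx_{e^{-J}}e^{-t'}\Pi$, where $t'\equiv t$ modulo $\log(1/\lambda)$ and $|t'|\le C_1J^2$, with $C_1$ independent of $t$ and $J$. If $t\ge C_1J^2$, multiplication by a nonnegative power of $P$ changes $t'$ into $t$, because $P\Pi=\lambda\Pi$. This proves (∗).

To apply Lemma 3 we need two facts about a product $M$ of $m\ge1$ of the matrices $M_q$. For nonzero $y,y'\in D$,

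$$\frac{\|My\|}{\|y\|}\le\eta^{-1}\frac{\|My'\|}{\|y'\|},\qquad\frac{My}{\|My\|}\approx_{O(\mu_1^m)}\frac{My'}{\|My'\|},\tag{4}$$

where $\mu_1<1$ and the constants are uniform. The first holds because the entries of $M_qy/\|y\|$ lie in $[\eta,1]$. The second follows from Birkhoff's theorem [8]: a positive matrix whose image has diameter $\Lambda$ in Hilbert's projective metric contracts that metric by the factor $\tanh(\Lambda/4)$. Here $\Lambda\le2\log(1/\eta)$.

Let $m$ be large, and put $J=\lceil\sqrt m/s\rceil$. Let $p,p'\in A(c)$, and let $x$ be reached from $p$ in $Cm$ steps. Write $x=My$, where $M$ is the product of the last $m$ matrices used. Define $t$ by

$$e^{-t}(u^*p')\|Mu\|=\|My\| .$$

We have $\|y\|\le a^{(C-1)m}c$ and $u^*p'\ge bc\min_iu_i^*$. The first part of (4) gives $e^{-t}=O(a^{(C-1)m})$. Since $J^2=O(m)$, a large fixed $C$ ensures that $t\ge C_1J^2$.

Take $W$ from (∗), and put $x'=MWp'$. This point can be reached from $p'$, and

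$$x'\approx_{e^{-J}}e^{-t}(u^*p')Mu=\|My\|\frac{Mu}{\|Mu\|}\approx_{O(\mu_1^m)}x .$$

The relation persists when the same matrices are applied to $x$ and $x'$. Hence $\Delta(x,x')=O(e^{-J})$. For large $m$ this is at most $1/2$, and $e^{\sqrt m}\Delta(x,x')^s=O(1)$. Lemma 3 shows that $e^{\sqrt m}$ is a pursuit function.

For the stated $v$ we have $v(a^{L(m)})=O(m^{-\gamma/2})$, which is summable when $\gamma>2$. ∎

Unlike Theorems 2 and 3, Theorem 4 gives only a sufficient condition. We do not know whether $e^{\sqrt m}$ is the best possible growth.
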